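\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fid}{\mathrm{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ve}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\title{A Parallel Approximation Algorithm for\\ Positive Semidefinite Programming with Feedback}
\author{Claude}
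\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider semidefinite programs with a matrix packing constraint on scalar variables $x_a$, scalar covering constraints on a matrix variable $X$, and a feedback constraint $\tr_2X\le\sum_ax_aB_a+\Phi(X)$. All matrices are positive semidefinite, $\tr_2$ is a partial trace, and $\Phi$ is any completely positive map. We give a deterministic algorithm which decides the feasibility of an instance of $N$ bits, up to a factor $1+\ve$ in the packing constraint and in $\Phi$, in parallel time $\poly(\frac1\ve)\cdot\polylog(N)$ on $\poly(N,\frac1\ve)$ processors. The running time does not depend on width, on condition numbers, or on the length of the chains of dependence created by $\Phi$. Without the slack in $\Phi$ the problem is P-hard. The positive semidefinite programs of Jain and Yao~\cite{JY11} are a special case with $\Phi=0$. The method also approximates the value of an $r$-round quantum interaction within a factor $(1+\ve)^r$ in time polylogarithmic in $r$, and finds common quadratic Lyapunov functions, with slack $1+\ve$, in NC for fixed $\ve$.
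\end{abstract}

\section{Introduction}

Parallel approximation algorithms for semidefinite programs have come from two lines of work. The first grew out of quantum complexity theory~\cite{JW09,JUW09,JJUW10}. Its most general algorithm, due to Gutoski and Wu~\cite{GW13}, handles chains of constraints $\tr_2X_{j+1}=\Phi_j(X_j)$ with trace-preserving $\Phi_j$. Its error is additive, and its running time is polynomial in the width and in the length of the chain. The second line removes the dependence on width. It began with the algorithms of Luby and Nisan~\cite{LN93} and Young~\cite{You01} for packing and covering linear programs. Jain and Yao~\cite{JY11} extended it to positive semidefinite programs, and faster algorithms followed~\cite{PTZ12,ALO16}. In these programs every constraint compares a positive combination of the variables with a constant. Neither line gives polylogarithmic time when variables depend on one another through long chains or cycles.

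We allow such dependence. Below $\le$ denotes the L\"owner order, $X$ acts on $\CC^n\otimes\CC^d$, and $\tr_2$ traces out $\CC^d$.
\begin{center}
\begin{minipage}{2.7in}
\centerline{\underline{Problem $P$}}\vspace{-5mm}
\begin{align*}
&\textstyle\sum_{a=1}^\ell x_aP_a\le I,\\
&\textstyle\tr_2X\le\sum_{a=1}^\ell x_aB_a+\Phi(X),\\
&\forall i\in[m]:\ \tr A_iX\ge1,\\
&x\ge0,\quad X\ge0.
\end{align*}
\end{minipage}\hspace{8mm}
\begin{minipage}{3in}
\centerline{\underline{Relaxed problem $P_\ve$}}\vspace{-5mm}
\begin{align*}
&\textstyle\sum_{a=1}^\ell x_aP_a\le(1+\ve)I,\\
&\textstyle\tr_2X\le\sum_{a=1}^\ell x_aB_a+(1+\ve)\Phi(X),\\
&\forall i\in[m]:\ \tr A_iX\ge1,\\
&x\ge0,\quad X\ge0.
\end{align*}
\end{minipage}
\end{center}
The matrices $P_a\ne0$, $B_a$ and $A_i$ are positive semidefinite, and $\Phi$ is a completely positive map into the $n\times n$ matrices, which may increase the trace by any amount. One can think of $X$ as a production plan that consumes $\tr_2X$ and returns $\Phi(X)$ for further use.

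On an instance of $N$ bits, our algorithm correctly reports either that $P$ is infeasible or that $P_\ve$ is feasible. It takes parallel time $\poly(\frac1\ve)\cdot\polylog(N)$. In the second case it also outputs a solution of $P_\ve$, exact except for a prescribed term $\zeta I$ added to the right side of the feedback constraint. The number $\zeta>0$ is part of the input and can be exponentially small. Such a term is needed because all solutions may be irrational. The factor in front of $\Phi$ is needed unless $\mathrm{NC}=\mathrm{P}$.

Taking $\Phi=0$ and $n=\ell=1$ gives the decision version of the programs of~\cite{JY11}. Taking $\Phi=0$ and $d=1$ gives programs with matrix packing and scalar covering constraints, which include those of~\cite{You01}. The analyses proposed for this class in~\cite{JY12,JLLPT20} were later found to have gaps (see~\cite{JLLPT20,JLMSST23}). Diagonal data give Leontief substitution systems~\cite{Vei68} with packing and covering constraints, and we know of no earlier algorithm with our running time even for these. We make no claim about matrix covering constraints such as $\sum_ax_aB_a\ge I$.

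We also derive two applications. The value of an $r$-round quantum interaction, given by explicit matrices, can be approximated within a factor $(1+\ve)^r$ in time polylogarithmic in $r$ and in the other parameters, for fixed $\ve$ (Corollary~\ref{cor:long}). This factor cannot be improved to $2^{r^{1-\delta}}$ for any fixed $\delta>0$ unless $\mathrm{EXP}=\mathrm{PSPACE}$. The inequality $\Phi^*(Y)\le Y\otimes I$, $Y>0$, which includes the common quadratic Lyapunov function problem~\cite{BEFB94}, can be solved with slack $1+\ve$ within the time bound of our algorithm, however ill-conditioned its solutions are (Corollary~\ref{cor:lyap}).

The main difficulty is that a solution may use the feedback arbitrarily often, so $P$ cannot simply be unrolled. We show that for blocks of $k$ steps one can compute a single \emph{linear} strategy whose outcome, multiplied by $C_k=O(n^5k\log 2d)$, dominates every possible outcome from every starting matrix. For $k$ of order $\ve^{-1}\log(N/\ve)$, the slack $(1+\ve)^k$ pays for $C_k$. Long-range behaviour is then described by powers of one linear map, and linear algebra identifies the covering constraints that can be met almost for free. We prove that the others depend essentially only on short chains. These are handled by a width-independent algorithm for layered programs, which is also the tool for computing the strategy.

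Several ingredients have precedents. The existence of a dominating strategy is in the spirit of John's theorem and of barycentric spanners~\cite{AK08}; the work lies in finding it in few adaptive steps. Replacing a family of maps by one positive map, and spreading the loss over a power, is reminiscent of~\cite{BN05}. The layered algorithm combines changes of basis as in operator scaling~\cite{BFGOWW19}, sign steps as in~\cite{She13}, truncated multiplicative updates as in~\cite{ALO16}, and rounding by Uhlmann's theorem as in~\cite{JUW09,GW13}.

Section~2 describes the algorithm, and Section~3 proves its correctness and running time. A routine transformation and three proofs are in the Appendix.

\section{Algorithm}

All input numbers have rational real and imaginary parts, and maps are given by their Choi matrices. The size $N\ge4$ of an instance is its bit length, so it bounds all dimensions. Parallel time means the depth of uniform Boolean circuits. We may assume that $1/\ve\ge2$ is an integer.

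Let $B(x)=\sum_ax_aB_a$ and $\cP=\{x\ge0:\sum_ax_aP_a\le I\}$. For a vector $u$ in a tensor product, $[u]$ is the matrix obtained from $uu^*$ by tracing out all factors but the first. Let $\vect(M)=\sum_bMe_b\otimes e_b$ and $\omega=\vect(I)$. A contraction is a matrix of operator norm at most $1$. For vectors of norm at most $1$, let $\dist(u,v)=(2-2\re\langle u,v\rangle)^{1/2}$. The fidelity of $X,Y\ge0$ is $\fid(X,Y)=\|\sqrt X\sqrt Y\|_1$; it is monotone in both arguments. We write every completely positive map as $X\mapsto\tr_2VXV^*$, where $V$ can be taken rational (Appendix~\ref{app:transform}).

The algorithm uses two subroutines, which we describe first.

\paragraph{Layered programs.} A layered program has $r\ge2$ variables $X_j\ge0$ on $\CC^{n_{j-1}}\otimes\CC^{d_j}$ and completely positive maps $\Phi_j(X)=\tr_2V_jXV_j^*$ into the $n_j\times n_j$ matrices. Here $n_0=\ell$, $d_1=1$, $n_r=m$, and the two end maps are $\Phi_1(X)=\sum_aX_{aa}B_a$ and $\Phi_r(X)=\Diag(\tr A_1X,\dots,\tr A_mX)$. The program is
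\[
\text{maximize }\min_i\tr A_iX_r\quad\text{subject to}\quad X_1=\Diag(x),\quad x\in\cP,\quad \tr_2X_{j+1}\le\Phi_j(X_j)\ \ (j<r).
\]
A \emph{certificate with bound $\lambda$} consists of $Y_1,\dots,Y_r>0$, with $Y_r$ diagonal of trace one, such that $\Phi_j^*(Y_j)\le Y_{j-1}\otimes I$ for $j\ge2$ and $\tr Y_1B(x)\le\lambda$ for all $x\in\cP$. For any feasible solution, $\tr Y_j\Phi_j(X_j)$ is then non-increasing in $j$. Hence the optimum is at most $\lambda$.

Subroutine \textsc{Layered} (Figure~\ref{fig:layered}) keeps a number $z>0$ and invertible $n_j\times n_j$ matrices $G_0,\dots,G_r$. The matrices $G_0=\Diag(g_a)$ and $G_r=\Diag(\sqrt{y_i})$ are diagonal and positive. For an integer parameter $p$, this state determines
\[
W_j=c_j^{-1/2}(G_j\otimes I)V_j(G_{j-1}^{-1}\otimes I),\qquad M_j=W_j^*W_j,
\]
where $c_j>0$ is chosen so that $\tr M_j^p=1$. In particular $W_j$ is a contraction. Define unit vectors and density matrices
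\[
\alpha_j=\vect(M_j^{p/2}),\qquad\beta_j=\vect(W_jM_j^{(p-1)/2}),\qquad\sigma_{j-1}=[\alpha_j],\qquad\tau_j=[\beta_j].
\]
Thus $\sigma_{j-1}=\tr_2(W_j^*W_j)^p$ and $\tau_j=\tr_2(W_jW_j^*)^p$. The matrix $M_1$ is diagonal, and we write $\sigma_0=\Diag(\pi_a)$. Finally let
\[
\Psi=\ln(z\,c_1\cdots c_r),\qquad \lambda=e^{\Psi}\Big/\sum_iy_i,\qquad\delta_j=\|\sigma_j-\tau_j\|_1\quad(0<j<r).
\]

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} A layered program of size $N$, and $\ve$.

\noindent{\bf Output:} A feasible solution and a certificate, or the report that the optimum is zero.
\begin{enumerate}
\item Set $\xi=\frac{\ve}{200r^2}$, $p=\lceil\frac{\ln N}{\xi}\rceil$, $\eta=\frac{\xi}{200rp}$, $\kappa=8r\eta$ and $T=\lceil\frac{12r\ln N}{\eta\ve}\rceil$. Using Claim~\ref{clm:init}, either report that the optimum is zero or choose the initial state.
\item Repeat $T$ times:
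\begin{enumerate}
\item Find $x\in\cP$, $h\in[0,1]^\ell$ and $\nu\ge0$ such that, with $f_a=x_ag_a^2/z$ and $\delta_0=1-\sum_af_a$,
\[
\forall a:\ f_a\le\pi_a,\qquad\forall x'\in\cP:\ \sum_ax'_ah_ag_a^2\le\nu z,\qquad\nu-\sum_a\pi_ah_a\le\xi-\delta_0 .
\]
\item For $0<j<r$, find a Hermitian contraction $H_j$ and a contraction $U_j$ such that
\[
\tr H_j(\sigma_j-\tau_j)\ge\delta_j-\xi,\qquad\dist\big((I_{n_j}\otimes U_j)\beta_j,\alpha_{j+1}\big)^2\le\delta_j+\xi .
\]
\item Let $w_1=\vect(\Diag(x)^{1/2})$ and $w_{j+1}=(I\otimes U_j)(V_j\otimes I)w_j$. Record $X_j=\tr_3w_jw_j^*$ for $j\in[r]$.
\item For each $i$, choose $u_i\in[-2,1]$ within $\xi$ of $1-\min\{3,(\tr A_iX_r)/\lambda\}$.
\item Let $K_0=\kappa\Diag(h)$, $K_r=\eta\Diag(u)$, and $K_j=\kappa H_j$ for $0<j<r$. Set $G_j\leftarrow(I+K_j)G_j$ for all $j$, and $z\leftarrow z(1+(2\kappa+\kappa^2)\nu)$.
\end{enumerate}
\item Output the average of the recorded solutions, and the certificate (Claim~\ref{clm:dual}) of the iteration with the smallest bound.
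\end{enumerate}}
\noindent\hrulefill
\caption{Subroutine \textsc{Layered}}\label{fig:layered}
\end{figure}

\paragraph{Strategies.} Let $\Phi_1,\dots,\Phi_k$ be completely positive maps from matrices on $\CC^n\otimes\CC^d$ to matrices on $\CC^n$. A \emph{run} from $\sigma\ge0$ is a sequence $X_1,\dots,X_k\ge0$ with $\tr_2X_1\le\sigma$ and $\tr_2X_{j+1}\le\Phi_j(X_j)$. Its \emph{outcome} is $\Phi_k(X_k)$. A \emph{linear strategy} is a sequence of completely positive maps $\Gamma_j$ such that $\Gamma_1(\sigma),\dots,\Gamma_k(\sigma)$ is a run from $\sigma$, for every $\sigma\ge0$. An example is the \emph{uniform strategy}
\[
\Upsilon_1(\sigma)=\sigma\otimes I/d,\qquad\Upsilon_{j+1}(\sigma)=\Phi_j(\Upsilon_j(\sigma))\otimes I/d .
\]
Let $\cK$ be the set of outcomes of runs of the maps $\mathrm{id}_n\otimes\Phi_j$ from the $n^2\times n^2$ matrix $\omega\omega^*$. It is compact and convex. Put
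\[
t_k=\lceil k\log_2d\rceil,\qquad C_k=36n^5(t_k+1).
\]
Subroutine \textsc{Strategy} appears in Figure~\ref{fig:strategy}, and the main algorithm in Figure~\ref{fig:main}.

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} $\Phi_1,\dots,\Phi_k$.\qquad{\bf Output:} A linear strategy $\Gamma_1,\dots,\Gamma_k$, and $\Lambda=\Phi_k\circ\Gamma_k$.
\begin{enumerate}
\item Let $J_0\in\cK$ be the outcome of the uniform run. If $J_0=0$, output the uniform strategy. Otherwise find $E_0$, with $\operatorname{rank}J_0$ rows, such that $I\le E_0J_0E_0^*\le4I$.
\item For $t=1,\dots,t_k$:
\begin{enumerate}
\item Let $Q=E_0(J_0+\dots+J_{t-1})E_0^*$. Find a square matrix $E$ with $I\le EQE^*\le4I$.
\item Using \textsc{Layered}, find a run whose outcome $J_t$ maximizes $\tr(EE_0JE_0^*E^*)^{1/2}$ over $J\in\cK$, up to a factor $1-10^{-5}$.
\end{enumerate}
\item Average the $t_k+1$ runs. Let $\Gamma_j$ be the map whose Choi matrix is the $j$-th matrix of the average.
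\end{enumerate}}
\noindent\hrulefill
\caption{Subroutine \textsc{Strategy}}\label{fig:strategy}
\end{figure}

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} An instance of $P$, and $\ve,\zeta>0$.
\begin{enumerate}
\item Let $\gamma=1+\ve$, and let $k$ be the least positive integer with $\gamma^k\ge32C_k$. Run \textsc{Strategy} on $k$ copies of $\Phi$. Set
\[
\Theta=4C_k\Lambda,\qquad\Xi=\sum_{j=1}^k(\gamma^{j-1}\Gamma_j+\Upsilon_j),\qquad\bar A_i=\sum_{j=1}^k\Upsilon_j^*(A_i).
\]
\item Let $x^\circ_a=\ve/(4N\tr P_a)$ and $B^\circ=B(x^\circ)$. Let $\cI$ be the set of $i$ for which the series $Z_i=\sum_{s\ge0}(\Theta^*)^s(\bar A_i)$ converges and $\tr Z_iB^\circ\le4$.
\item Let $\bar Z_i=\sum_{s=0}^n(4\Theta^*)^s(\bar A_i)$. Choose an integer $s_1\ge1$ such that every non-zero eigenvalue of every $\bar Z_i$ is at least $2^{1-s_1}/\zeta$. Set
\[
\sigma^\circ=\frac12\sum_{s=0}^{s_1+n}(4\Theta)^s(B^\circ+\zeta I),\qquad X^\circ=\Xi(\sigma^\circ).
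\]
If $\cI$ is empty, report that $P_\ve$ is feasible, output $(x^\circ,X^\circ)$ and stop.
\item Let $s_0=\lceil\log_2(64kN^{k+1}/\ve^2)\rceil$ and $R=8s_0k/\ve$. Apply \textsc{Layered}, with error $\ve/8$, to the \emph{unrolled program} (see Appendix~\ref{app:transform})
\begin{align*}
\text{maximize:}\quad&\min_{i\in\cI}\tr A_i\bar X,\quad\text{where }\bar X=(X_1+\dots+X_R)/R,\\
\text{subject to:}\quad&x\in\cP,\quad X_j\ge0,\quad\tr_2X_1\le B(x),\quad\tr_2X_{j+1}\le B(x)+\Phi(X_j).
\end{align*}
\item If the value found is less than $1-\ve/2$, report that $P$ is infeasible. Otherwise report that $P_\ve$ is feasible and output $(x^\circ,X^\circ)+(x,\bar X)/(1-\ve/2)$.
\end{enumerate}}
\noindent\hrulefill
\caption{Algorithm}\label{fig:main}
\end{figure}

\section{Analysis}

We use the following facts.

\begin{fact}[\cite{Dou66}]\label{fact:douglas}
Let $u\in\CC^n\otimes\CC^e$ and $v\in\CC^n\otimes\CC^{e'}$. Then $[v]\le[u]$ if and only if $v=(I\otimes U)u$ for some contraction $U$.
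\end{fact}

\begin{fact}[Uhlmann; Fuchs and van de Graaf; see \cite{Wat18}]\label{fact:uhlmann}
For $u,v$ as above, the maximum of $\re\langle v,(I\otimes U)u\rangle$ over contractions $U$ is $\fid([u],[v])$. For unit vectors this is at least $1-\frac12\|[u]-[v]\|_1$. Fidelity does not decrease under partial trace.
\end{fact}

\begin{fact}\label{fact:uniform}
Every $X\ge0$ on $\CC^n\otimes\CC^d$ satisfies $X\le d^2(\tr_2X\otimes I/d)$. Indeed $\tr_2X\otimes I/d$ is the average of the conjugates of $X$ by the $d^2$ Weyl operators on $\CC^d$, one of which is the identity. By induction, every run from $\sigma$ satisfies $X_j\le d^{2j}\Upsilon_j(\sigma)$.
\end{fact}

\subsection{Optimality}

\subsubsection*{Layered programs}

The state of \textsc{Layered} will always satisfy
\begin{equation}\label{eq:inv}
\sum_ax_ag_a^2\le z\qquad\text{for all }x\in\cP .
\end{equation}
Step 2(e) preserves this, by the second condition of Step 2(a) and the bound $(1+\kappa h_a)^2\le1+(2\kappa+\kappa^2)h_a$.

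Consider the feasible solution $x^{\rm u}_a=1/(N\tr P_a)$, $X^{\rm u}_{j+1}=\Phi_j(X^{\rm u}_j)\otimes I/d_{j+1}$, and let $o_i=\tr A_iX_r^{\rm u}$. Every $x\in\cP$ satisfies $x\le N^2x^{\rm u}$.

\begin{claim}\label{clm:init}
If some $o_i$ is zero, the optimum is zero. Otherwise there is an initial state that satisfies \eqref{eq:inv}, $y_io_i\ge1$ for all $i$, and $\Psi\le6r\ln N$.
\end{claim}
\begin{proof}
By Fact~\ref{fact:uniform}, every feasible solution has $X_j\le N^{2j}X_j^{\rm u}$. This gives the first statement. For the second, let
\begin{equation}\label{eq:rec}
Y_r=\Diag(1/o_i),\qquad Y_{j-1}=d_j\tr_2\Phi_j^*(Y_j)+\theta I\quad(j=r,\dots,1).
\end{equation}
Then $\Phi_j^*(Y_j)\le Y_{j-1}\otimes I$, and $Y_0$ is diagonal. The number $\tr Y_0X_1^{\rm u}$ is affine in $\theta$, and at $\theta=0$ it equals $m\prod_jd_j^2\le N^{2r-1}$. Fix $\theta>0$ so that it is at most $N^{2r}$. Choose $G_j$ with $Y_j\le G_j^*G_j\le4Y_j$, diagonal and positive for $j=0,r$. Let $z=N^2\sum_ax^{\rm u}_ag_a^2$. Then \eqref{eq:inv} holds, $z\le4N^{2r+2}$ and $c_j\le4N$. Hence $\Psi\le(4r+3)\ln N\le6r\ln N$.
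\end{proof}

\begin{claim}\label{clm:dual}
In every state, the matrices $Y_j=c_{j+1}\cdots c_r\,G_j^*G_j/\sum_iy_i$ form a certificate with bound $\lambda$. Moreover $y_io_i\le e^\Psi$ for all $i$.
\end{claim}
\begin{proof}
Since $M_j\le I$, we have $\Phi_j^*(G_j^*G_j)\le c_j\,G_{j-1}^*G_{j-1}\otimes I$ for all $j\in[r]$. With \eqref{eq:inv} this gives the certificate. Applying it to $X^{\rm u}$ gives $\sum_iy_io_i\le e^\Psi$.
\end{proof}

The algorithm outputs this certificate with each $c_j$ rounded up to a rational, by a factor at most $1+\xi$.

\begin{claim}\label{clm:steps}
The objects required in Steps 2(a) and 2(b) exist, and the solution recorded in Step 2(c) is feasible.
\end{claim}
\begin{proof}
Step 2(b) is possible by Fact~\ref{fact:uhlmann}, and Fact~\ref{fact:douglas} gives the feasibility in Step 2(c). For Step 2(a), set $x_a=h_a=0$ whenever $\pi_a=0$. On the other indices consider the positive semidefinite program
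\begin{equation}\label{eq:aux}
\text{maximize }\sum_af_a\quad\text{subject to}\quad f\ge0,\quad\sum_af_a\Big(\frac{z}{g_a^2}P_a\oplus\frac{e_ae_a^*}{\pi_a}\Big)\le I .
\end{equation}
Its value is at most $1$. Its dual minimizes $\tr Z+\sum_at_a$ over $Z\ge0$ and $t\ge0$ with $(z/g_a^2)\tr P_aZ+t_a/\pi_a\ge1$. Take feasible solutions of the two whose values differ by at most $\xi/4$. Put $x_a=zf_a/g_a^2$, $h_a=\max\{0,1-t_a/\pi_a\}$ and $\nu=\tr Z$. Then $x\in\cP$ and $f_a\le\pi_a$. The inequality $h_ag_a^2\le z\tr P_aZ$ gives the second condition. The inequality $\pi_a(1-h_a)\le t_a$ gives the third, with $\xi/4$ in place of $\xi$.
\end{proof}

Let $\delta=\delta_0+\dots+\delta_{r-1}$ be the total mismatch between the layers, and let $q_i=(\tau_r)_{ii}$. The next lemma bounds the first-order cost of updating the weights $y_i$ in terms of $\delta$.

\begin{lemma}\label{lem:round}
In every iteration, $\sum_iq_iu_i\le8r\delta+9r^2\xi$.
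\end{lemma}
\begin{proof}
For $\|v\|\le1$, unit vectors $a,b$ and a contraction $L$, we have
\begin{equation}\label{eq:tri}
\dist(Lv,b)\le\dist(v,a)+\dist(La,b).
\end{equation}
This is the triangle inequality for the three unit vectors $(v,\sqrt{1-\|v\|^2},0)$, $(a,0,0)$ and $(L^*b,0,\sqrt{1-\|L^*b\|^2})$.

Let $\hat w_j=(zc_1\cdots c_{j-1})^{-1/2}(G_{j-1}\otimes I)w_j$. Since $G_j$ and $U_j$ act on different factors, $\hat w_{j+1}=(I\otimes U_j)(W_j\otimes I)\hat w_j$. Also $\hat w_1=\vect(\Diag(f)^{1/2})$, so $\|\hat w_1\|\le1$ and
\[
\dist(\hat w_1,\alpha_1)^2=2-2\sum_a\sqrt{f_a\pi_a}\le2\delta_0 .
\]
As $\mu$ ranges over the non-zero eigenvalues of $M_j$, the numbers $\mu^p$ form a distribution of entropy at most $\ln N$. Therefore
\[
\langle\beta_j,(W_j\otimes I)\alpha_j\rangle=\sum\mu^{p+1/2}\ge\sum\mu^p\big(1+\tfrac12\ln\mu\big)\ge1-\frac{\ln N}{2p},
\]
so $\dist((W_j\otimes I)\alpha_j,\beta_j)^2\le\xi$. Let $v=(W_r\otimes I)\hat w_r$. Repeated use of \eqref{eq:tri} bounds $\dist(v,\beta_r)$ by a sum of $2r$ distances. By Cauchy--Schwarz,
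\begin{equation}\label{eq:dist}
\dist(v,\beta_r)^2\le2r\Big(2\delta_0+r\xi+\sum_{0<j<r}(\delta_j+\xi)\Big)\le4r(\delta+r\xi).
\end{equation}

Put $\tilde q_i=[v]_{ii}=y_ie^{-\Psi}\tr A_iX_r$ and $\bar y_i=y_i/\sum_{i'}y_{i'}$. Then $\tilde q_i/\bar y_i=(\tr A_iX_r)/\lambda$, so $u_i$ is within $\xi$ of $u_i'=1-\min\{3,\tilde q_i/\bar y_i\}$. We claim that
\[
q_iu_i'\le2q_i+\bar y_i+\tilde q_i-4\sqrt{q_i\tilde q_i}.
\]
If $\tilde q_i\le3\bar y_i$, add the inequalities $q_i\tilde q_i/\bar y_i+\bar y_i\ge2\sqrt{q_i\tilde q_i}$ and $q_i+\tilde q_i\ge2\sqrt{q_i\tilde q_i}$. Otherwise $u_i'=-2$, and the right side exceeds the left by $\bar y_i+(2\sqrt{q_i}-\sqrt{\tilde q_i})^2$.

Now sum over $i$. We have $\sum_i\tilde q_i\le1$, and $\sum_i\sqrt{q_i\tilde q_i}\ge|\langle v,\beta_r\rangle|$ by Cauchy--Schwarz. Hence $\sum_iq_iu_i'\le2\dist(v,\beta_r)^2$, and \eqref{eq:dist} completes the proof.
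\end{proof}

The second-order cost of an update is controlled by the following lemma, proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:smooth}
Let $p\ge2$ be an integer and $\tr(W^*W)^p=1$. Let $K,K'$ be Hermitian of norm at most $\kappa\le\frac1{6p}$, and let $\tilde W=(I+K')W(I+K)^{-1}$. Then
\[
\tfrac1p\ln\tr(\tilde W^*\tilde W)^p\le2\tr K'(WW^*)^p-2\tr K(W^*W)^p+41p\kappa^2 .
\]
\end{lemma}

The change of basis gains exactly what the mismatch costs in Lemma~\ref{lem:round}. This gives the guarantee of the first subroutine.

\begin{theorem}\label{thm:layered}
If a layered program has positive optimum, \textsc{Layered} outputs a certificate with some bound $\bar\lambda$ and a feasible solution of value at least $(1-\ve)\bar\lambda$.
\end{theorem}
\begin{proof}
Step 2(a) implies $\nu\le2$, so $\ln z$ grows by at most $2\kappa\nu+2\kappa^2$ in an iteration. Apply Lemma~\ref{lem:smooth} to each $W_j$, with $K=K_{j-1}\otimes I$ and $K'=K_j\otimes I$. The growth of $\Psi$ in an iteration is at most
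\begin{align*}
&2\kappa\Big(\nu-\sum_a\pi_ah_a\Big)-2\kappa\sum_{0<j<r}\tr H_j(\sigma_j-\tau_j)+2\eta\sum_iq_iu_i+42rp\kappa^2\\
&\qquad\le-2\kappa(\delta-r\xi)+2\eta(8r\delta+9r^2\xi)+42rp\kappa^2&&\text{(Lemma~\ref{lem:round})}\\
&\qquad\le48r^2\xi\eta\le\ve\eta/4&&\text{(since }\kappa=8r\eta).
\end{align*}
At the end, therefore, $\Psi\le6r\ln N+T\ve\eta/4\le\frac34T\ve\eta$.

Fix $i$, and let a superscript $t$ denote the iteration. By Claims~\ref{clm:init} and~\ref{clm:dual}, $y_i$ grows in total by a factor at most $e^\Psi$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, we get
\[
\tfrac34T\ve\eta\ge2\sum_t\ln(1+\eta u_i^t)\ge2\eta\sum_tu_i^t-8\eta^2T .
\]
Since $(\tr A_iX_r^t)/\lambda^t\ge1-u_i^t-\xi$, the average of these ratios is at least $1-\frac38\ve-4\eta-\xi\ge1-\ve/2$. So the average solution has value at least $(1-\ve/2)\min_t\lambda^t$. Finally $\bar\lambda\le(1+\xi)^r\min_t\lambda^t$.
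\end{proof}

\subsubsection*{The dominating strategy}

By Fact~\ref{fact:uhlmann}, for $J\ge0$,
\[
\max\{\omega^*X\omega:\ X\ge0,\ \tr_2X\le J\}=\fid(J,I)^2=(\tr\sqrt J)^2,
\]
and the maximum is attained at $X=\vect(\sqrt J)\vect(\sqrt J)^*$. Hence Step 2(b) of \textsc{Strategy} is a layered program with $k+2$ layers. It has $\ell=m=1$, $P_1=1$ and $B_1=\omega\omega^*$. Its middle maps are $\mathrm{id}\otimes\Phi_j$, the last of them followed by conjugation with $EE_0$, and $A_1=\omega\omega^*$ in the appropriate dimension.

The following theorem is the key step. The uniform strategy has the same property, but with $d^{2k}$ in place of $C_k$, which no slack $(1+\ve)^k$ can absorb when $d\ge2$.

\begin{theorem}\label{thm:strategy}
\textsc{Strategy} outputs a linear strategy such that, for every $\sigma\ge0$, the outcome of every run from $\sigma$ is at most $C_k\Lambda(\sigma)$.
\end{theorem}
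\begin{proof}
The map $X\mapsto\tr_1[(\sigma^{\mathsf T}\otimes I)X]$ is positive and sends $\omega\omega^*$ to $\sigma$. Applying it to the averaged run shows that the $\Gamma_j$ form a linear strategy. The Choi matrix of $\Lambda$ is $\bar J=(J_0+\dots+J_{t_k})/(t_k+1)$. We first prove that
\begin{equation}\label{eq:envelope}
J\le(C_k/n)\,\bar J\qquad\text{for all }J\in\cK .
\end{equation}

By Fact~\ref{fact:uniform}, every $J\in\cK$ satisfies $J\le d^{2k}J_0$, so we may assume $J_0\ne0$. Conjugation with $E_0$ is an order isomorphism on the Hermitian matrices supported on the range of $J_0$. We identify $\cK$ with its image, whose matrices have size at most $n^2$. For $Q>0$ let
\[
\varphi(Q)=\max_{J\in\cK}\fid(J,Q^{-1}).
\]
The fidelity here is the sum of the square roots of the eigenvalues of $Q^{-1}J$. Thus $\varphi$ is unchanged when $\cK$ and $Q$ are conjugated by the same invertible matrix, and $J\le\varphi(Q)^2Q$ for all $J\in\cK$. Also $\varphi$ is non-increasing, and $\varphi(J_0)\le d^kn^2$. It suffices to show that in each round
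\begin{equation}\label{eq:halve}
\varphi(Q)\ge6n^2\quad\Longrightarrow\quad\varphi(Q+J_t)\le\varphi(Q)/2 .
\end{equation}
Then $\varphi\le6n^2$ after $t_k$ rounds, which gives \eqref{eq:envelope}.

Conjugate by $E$, so that $I\le Q\le4I$. Let $S=\max_{J\in\cK}\tr\sqrt J$ and $\ve_0=10^{-5}$. Then $S\le2\varphi(Q)$ and $\tr\sqrt{J_t}\ge(1-\ve_0)S$. We have $2\tr\sqrt J=\inf_{Y>0}(\tr YJ+\tr Y^{-1})$, where the expression is affine in $J$ and convex in $Y$. The minimax theorem, followed by a rescaling of $Y$ that equalizes the two terms, gives $Y>0$ with
\[
\max_{J\in\cK}\tr YJ=\tr Y^{-1}\le(1+\ve_0)S .
\]
The matrix $\Delta=Y^{-1/2}-Y^{1/2}\sqrt{J_t}$ has small Frobenius norm:
\[
\|\Delta\|_2^2=\tr Y^{-1}+\tr YJ_t-2\tr\sqrt{J_t}\le4\ve_0S .
\]
Let $H=(I+J_t)^{-1}$. Since $H\le I$ and $H\sqrt{J_t}\le I/2$,
\[
\tr HY^{-1}=\tr H\sqrt{J_t}+\tr HY^{-1/2}\Delta\le\frac{n^2}2+\|Y^{-1/2}\|_2\|\Delta\|_2\le\frac{n^2}2+\frac S{100}.
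\]
Now $(Q+J_t)^{-1}\le H$, and $\fid(J,H)^2\le(\tr YJ)(\tr Y^{-1}H)$ by H\"older's inequality. Therefore
\[
\varphi(Q+J_t)^2\le(1+\ve_0)S\Big(\frac{n^2}2+\frac S{100}\Big)\le(1+\ve_0)\Big(\frac16+\frac1{25}\Big)\varphi(Q)^2\le\frac{\varphi(Q)^2}4 .
\]
This proves \eqref{eq:halve}.

An arbitrary run need not come from a linear strategy, and this costs another factor $n$. Take a run from $\sigma=\sum_{b=1}^nv_bv_b^*$, and let $u_0=\sum_bv_b\otimes e_b$. By Fact~\ref{fact:douglas} there are contractions $U_j$ and vectors $u_j$ with
\[
\vect(\sqrt{X_j})=(I\otimes U_j)u_{j-1},\qquad u_j=(V_j\otimes I)\vect(\sqrt{X_j}).
\]
The outcome is $[u_k]$. Let $L_bv$ be the result of applying these same operations to $v\otimes e_b$ in place of $u_0$, so that $u_k=\sum_bL_bv_b$. Applied to $\omega\otimes e_b$, the operations produce a run from $\omega\omega^*$, again by Fact~\ref{fact:douglas}. Hence the Choi matrix of the map $vv^*\mapsto[L_bv]$ lies in $\cK$. By Cauchy--Schwarz and \eqref{eq:envelope},
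\[
[u_k]\le n\sum_b[L_bv_b]\le C_k\sum_b\Lambda(v_bv_b^*)=C_k\Lambda(\sigma).\qedhere
\]
\end{proof}

\subsubsection*{Feedback}

We now use the notation of Figure~\ref{fig:main}. The map $\Xi$ converts a solution of an inequality for $\Theta$ into a solution of the feedback constraint.

\begin{claim}\label{clm:xi}
Let $\sigma,B\ge0$ satisfy $\sigma\le B/2+4\Theta(\sigma)$. Then $X=\Xi(\sigma)$ satisfies $\tr_2X\le B+\gamma\Phi(X)$, and $\tr A_iX\ge\tr\bar A_i\sigma$ for all $i$.
\end{claim}
\begin{proof}
The second statement holds because $X\ge\sum_j\Upsilon_j(\sigma)$. For the first, note that $2\sigma\le B+32C_k\Lambda(\sigma)\le B+\gamma^k\Phi(\Gamma_k(\sigma))$. Hence
\[
\tr_2X\le2\sigma+\sum_{j<k}\big(\gamma^j\Phi(\Gamma_j(\sigma))+\Phi(\Upsilon_j(\sigma))\big)\le B+\gamma\Phi(X).\qedhere
\]
\end{proof}

The range of $\bar Z_i$ contains the range of $(\Theta^*)^s(\bar A_i)$ for every $s$. Indeed the ranges of the partial sums increase, and each determines the next, so they are stationary after at most $n$ steps.

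When the series $Z_i$ diverges, constraint $i$ can be met with no supply at all. The proof is in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:perron}
If the series $Z_i$ diverges, there is $\sigma\ge0$ with $\sigma\le2\Theta(\sigma)$ and $\tr\bar A_i\sigma>0$.
\end{lemma}

It follows that the small supply $B^\circ$ is enough for all constraints outside $\cI$.

\begin{lemma}\label{lem:cheap}
(a) There is $X\ge0$ with $\tr_2X\le B^\circ+\gamma\Phi(X)$ and $\tr A_iX\ge1$ for all $i\notin\cI$.

\noindent(b) The matrix $X^\circ$ has the same properties, with $B^\circ+\zeta I$ in place of $B^\circ$.
\end{lemma}
\begin{proof}
(a) Start with $\sigma=\frac12\sum_{s\le s'}\Theta^s(B^\circ)$. For large $s'$, we have $\tr\bar A_i\sigma\ge1$ for every $i\notin\cI$ whose series converges. For each divergent series, add a large multiple of the matrix of Lemma~\ref{lem:perron}. The sum satisfies $\sigma\le B^\circ/2+4\Theta(\sigma)$, and Claim~\ref{clm:xi} applies.

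(b) Let $B=B^\circ+\zeta I$ and $\Omega=4\Theta^*$. We have $\sigma^\circ\le B/2+4\Theta(\sigma^\circ)$. By Claim~\ref{clm:xi}, it remains to show that $\tr\bar A_i\sigma^\circ<1$ implies $i\in\cI$. This assumption gives $\tr\Omega^s(\bar Z_i)B<2$ for all $s\le s_1$. In particular $\Omega^{s_1}(\bar Z_i)$ has norm at most $2/\zeta$. It is supported on the range of $\bar Z_i$, so the choice of $s_1$ yields $\Omega^{s_1}(\bar Z_i)\le2^{s_1}\bar Z_i$. Write an arbitrary $s$ as $ts_1+s'$ with $0\le s'<s_1$. Then
\[
\tr(\Theta^*)^s(\bar A_i)B\le4^{-s}\,2^{ts_1}\tr\Omega^{s'}(\bar Z_i)B\le2^{1-s}.
\]
Since $B>0$, the series $Z_i$ converges, and $\tr Z_iB^\circ\le4$.
\end{proof}

For the constraints in $\cI$, a short horizon is enough. In general $X$ cannot be split into positive parts according to the number of times the feedback was used. We split a purification of $X$ instead.

\begin{lemma}\label{lem:truncate}
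If $P$ is feasible and $\cI\neq\emptyset$, the unrolled program has optimum at least $1-3\ve/8$.
\end{lemma}
\begin{proof}
Let $(x,X)$ solve $P$, and write $\Phi(X)=\tr_2VXV^*$. Let $w=\vect(\sqrt X)$ and $b=\vect(\sqrt{B(x)})$. Form $b\oplus(V\otimes I)w$, keeping the first factor $\CC^n$ and taking the direct sum of the remaining factors. Its reduced matrix is $B(x)+\Phi(X)\ge[w]$. By Fact~\ref{fact:douglas} there is a contraction $U$ with
\[
w=(I\otimes U)\big(b\oplus(V\otimes I)w\big)=w'+Lw,
\]
where $w'=(I\otimes U)(b\oplus0)$ and $Lu=(I\otimes U)(0\oplus(V\otimes I)u)$. Let $w_0=0$ and $w_{j+1}=w'+Lw_j$. By Fact~\ref{fact:douglas}, $x$ and the matrices $X_j=\tr_3w_jw_j^*$ are feasible for the unrolled program.

Fix $i\in\cI$, and consider the seminorm $|u|=\|(\sqrt{A_i}\otimes I)u\|$. For any vector $u$, tracing out the third factor of $u,Lu,\dots,L^{k-1}u$ gives a run from $[u]$, whose outcome is at least $[L^ku]$. By Theorem~\ref{thm:strategy} and induction, $[L^{sk}u]\le4^{-s}\Theta^s([u])$. For $0\le j<k$, Fact~\ref{fact:uniform} now gives
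\begin{equation}\label{eq:decay}
|L^{sk+j}u|^2\le d^{2k}\tr\bar A_i[L^{sk}u]\le d^{2k}\,4^{-s}\tr Z_i[u].
\end{equation}
In particular $|L^tw|\to0$ as $t\to\infty$. Moreover $[w']\le B(x)\le(4N^2/\ve)B^\circ$, so $\tr Z_i[w']\le16N^2/\ve$.

For $t>j$ we have $w-w_j=\sum_{j\le t'<t}L^{t'}w'+L^tw$. If $j\ge s_0k$, then \eqref{eq:decay} gives
\[
|w-w_j|\le\sum_{s\ge s_0}k\,d^k\,2^{-s}\,\frac{4N}{\sqrt\ve}\le\frac\ve8 .
\]
Since $|w|\ge1$, we get $\tr A_iX_j\ge(1-\ve/8)^2$ for these $j$. They make up a fraction at least $1-\ve/8$ of $[R]$.
\end{proof}

We can now prove that the algorithm is correct.

\begin{theorem}\label{thm:main}
For every instance of $P$, the report of the algorithm in Figure~\ref{fig:main} is correct. If it reports that $P_\ve$ is feasible, its output satisfies $P_\ve$ with $\zeta I$ added to the right side of the feedback constraint.
\end{theorem}
\begin{proof}
We have $\sum_ax_a^\circ P_a\le\frac\ve4I$, so Lemma~\ref{lem:cheap} settles the case $\cI=\emptyset$. Assume $\cI\ne\emptyset$. If $P$ is feasible, then by Lemma~\ref{lem:truncate} and Theorem~\ref{thm:layered} the value found is at least $(1-\ve/8)(1-3\ve/8)\ge1-\ve/2$. So a report of infeasibility is correct.

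Suppose the value found is at least $1-\ve/2$. Averaging the constraints of the unrolled program gives $\tr_2\bar X\le B(x)+\Phi(\bar X)$. Thus $(x,\bar X)/(1-\ve/2)$ satisfies the feedback constraint and the covering constraints in $\cI$, and its packing matrix is at most $(1+\frac23\ve)I$. Adding $x^\circ$ and the matrix of Lemma~\ref{lem:cheap}(a) gives a solution of $P_\ve$. Adding $(x^\circ,X^\circ)$ instead gives the output, and Lemma~\ref{lem:cheap}(b) gives the last statement.
\end{proof}

\subsection{Time complexity}

Iterated matrix products, determinants, inverses, ranks and solutions of linear systems over the Gaussian rationals can be computed exactly in NC~\cite{BGH82,BCP83}. Positive semidefiniteness can be read from the characteristic polynomial. The next lemma accounts for the remaining operations and for the growth of bit lengths. It is proved in Appendix~\ref{app:deferred}.

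\begin{lemma}\label{lem:bits}
On inputs of size $N$, \textsc{Layered} runs in time $\poly(r,\frac1\ve)\cdot\polylog(N)$ on $\poly(N,\frac1\ve)$ processors, and \textsc{Strategy} runs in time $\poly(k)\cdot\polylog(N)$ on $\poly(N)$ processors. Their outputs are rational and satisfy their constraints exactly.
\end{lemma}

\begin{theorem}\label{thm:time}
Let $N$ be the bit length of the instance together with $\zeta$. The algorithm in Figure~\ref{fig:main} runs in parallel time $\poly(\frac1\ve)\cdot\polylog(N)$ on $\poly(N,\frac1\ve)$ processors.
\end{theorem}
\begin{proof}
Since $C_k$ grows at most linearly in $k$, we have $k=O(\ve^{-1}\log(N/\ve))$ and $R=O(\ve^{-3}\log^3(N/\ve))$. Lemma~\ref{lem:bits} therefore covers Steps 1 and 4.

For Step 2, look for a solution of $Z=\bar A_i+\Theta^*(Z)$ in the span of the matrices $(\Theta^*)^s(\bar A_i)$, $s<n^2$. If the series converges, the powers of $\Theta^*$ tend to zero on this invariant subspace, so $Z_i$ is the only solution there. Conversely, a positive semidefinite solution bounds all partial sums. Thus one linear system and one semidefiniteness test decide convergence and give $Z_i$. All indices $i$ are treated in parallel.

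In Step 3, the matrices $\bar Z_i$ have $\poly(N,\frac1\ve)$ bits. Their non-zero eigenvalues are therefore at least $2^{-\poly(N,1/\ve)}$, and we can take $s_1=\poly(N,\frac1\ve)$. The powers of $4\Theta$ are computed in parallel.
\end{proof}

We end with the two applications.

\begin{corollary}\label{cor:long}
Let completely positive maps $\Phi_1,\dots,\Phi_r$ and matrices $\sigma,A\ge0$ be given explicitly, with total size $N$. Let $v$ be the maximum of $\tr A\tau$ over the outcomes $\tau$ of runs from $\sigma$. A run with $\tr A\tau\ge(1+\ve)^{-r}v$ can be found in time $\poly(\frac1\ve)\cdot\polylog(N)$ on $\poly(N,\frac1\ve)$ processors.
\end{corollary}
\begin{proof}
Choose $k=O(\ve^{-1}\log(N/\ve))$ with $C_{2k}\le(1+\ve)^k$. If $r<k$, use \textsc{Layered} with error $\ve/2$. Otherwise cut the sequence into blocks of lengths between $k$ and $2k$. Run \textsc{Strategy} on all blocks in parallel, and compose the strategies by iterated matrix products. By Theorem~\ref{thm:strategy} and induction over the blocks, every outcome is at most $C_{2k}^{\,r/k}$ times the outcome of the composed strategy.
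\end{proof}

\begin{corollary}\label{cor:lyap}
Let $\Phi$ be completely positive, of size $N$. Within the same bounds, one can either find $Y>0$ with $\Phi^*(Y)\le(1+\ve)Y\otimes I$, or correctly report that no $Y>0$ satisfies $\Phi^*(Y)\le Y\otimes I$.
\end{corollary}
\begin{proof}
Let $\gamma=1+\ve$, take the least $k$ with $\gamma^k\ge4nC_k$, and run \textsc{Strategy} on $k$ copies of $\Phi$. If $\Phi^*(Y)\le Y\otimes I$ for some $Y>0$, then $\tr Y\Lambda(\sigma)\le\tr Y\sigma$ for all $\sigma\ge0$, so $\Lambda$ has spectral radius at most $1$. In that case $Z=I+\frac12\Lambda^*(Z)$ has a unique solution, and $Z>0$. If this last statement fails, report that there is no $Y$.

Otherwise $\Lambda^*(Z)\le2Z$. By Theorem~\ref{thm:strategy}, every outcome $\tau$ of a run from $Z^{-1}$ has $\tr Z\tau\le2nC_k$. Maximizing $\tr Z\tau$ is a layered program with $P_1=1$, $B_1=Z^{-1}$, $A_1=Z$ and $r=k+2$. With error $\frac12$, \textsc{Layered} gives a certificate with bound at most $4nC_k$. (If the optimum is zero, such a certificate comes from \eqref{eq:rec}, started at $Y_r=1$ with small $\theta$.) It satisfies
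\[
\Phi^*(Y_{j+1})\le Y_j\otimes I\quad(j\in[k]),\qquad Y_1\le4nC_kZ\le\gamma^kY_{k+1}.
\]
Hence $Y=\sum_{j=1}^k\gamma^jY_{j+1}$ satisfies $\Phi^*(Y)\le\gamma Y\otimes I$.
\end{proof}

For $\Phi^*(Y)=\sum_{b=1}^dD_b^*YD_b\otimes e_be_b^*$, the inequality says that $D_b^*YD_b\le Y$ for all $b$. This is the common quadratic Lyapunov function problem.

\bigskip
\noindent{\bf Remarks:}
\begin{enumerate}
\item The slack in $\Phi$ is needed unless $\mathrm{NC}=\mathrm{P}$. We adapt the reduction of~\cite{PT87}. Given a monotone circuit, index $\CC^n$ by its gates and inputs, take $d=2$, and let $\Phi$ read only diagonal entries. Mass at $(g,b)$ goes to the $b$-th input of $g$ if $g$ is an OR gate, and half to each input if $g$ is an AND gate. It goes to the output gate if $g$ is a true input, and is lost if $g$ is a false input. Let $B_1=0$ and $A_1=I$. Taking traces shows that a solution loses no mass and has $\tr_2X=\Phi(X)$. Such a circulation exists exactly when the circuit evaluates to true. Since it can be scaled, relaxing the packing and covering constraints changes nothing.

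\item The term $\zeta I$ cannot be dropped from the output. Take $d=1$, $B_1=0$, $A_1=I$ and $\Phi(X)=DXD$ with $D=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Then $P$ is feasible, but every solution of $P_\ve$ is supported on the expanding eigenvector of $D$, which has irrational slope.

\item Runs are the transcripts of quantum interactive proofs used in~\cite{GW13}. Diagonal maps give classical public-coin protocols, with $n$ the number of configurations of the verifier. Every language in EXP has such a protocol with a polynomial-space verifier and exponentially many rounds, say $r_0$~\cite{FL93}. Repeat it $K=\lceil r_0^{1/\delta}\rceil$ times, accepting only if all repetitions accept. This gives $r=Kr_0$ rounds and a ratio at least $2^K>2^{r^{1-\delta}}$ between completeness and soundness. By the simulation of depth in space~\cite{Bor77}, an NC algorithm with factor $2^{r^{1-\delta}}$ in Corollary~\ref{cor:long} would imply $\mathrm{EXP}=\mathrm{PSPACE}$.
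\end{enumerate}

\appendix

\section{Transforming to layered form}\label{app:transform}

We write the unrolled program as a layered program with $R+2$ layers. The space passed between layers is $\CC^n\oplus\CC^n\oplus\CC^{\cI}$. Its summands hold the current stock, a copy of $B(x)$, and the covering values accumulated so far. The first layer uses the matrices $B_a\oplus B_a\oplus0$. Each of the next $R$ layers has $d_j=d$ and uses the completely positive map
\[
X\mapsto\big(\Phi(X^{(1)})+\tr_2X^{(2)}\big)\ \oplus\ \tr_2X^{(2)}\ \oplus\ \big(\tr_2X^{(3)}+\tfrac1R\Diag(\tr A_iX^{(1)})_{i\in\cI}\big),
\]
where $X^{(1)},X^{(2)},X^{(3)}$ are the diagonal blocks of $X$. The last layer has $d_{R+2}=1$ and covering matrices $0\oplus0\oplus e_ie_i^*$.

The L\"owner order passes to diagonal blocks. Hence the blocks $X^{(1)}$ of a feasible layered solution solve the unrolled program, with at least the same value. Conversely, a solution of the unrolled program extends to a block diagonal layered solution of the same value: fill the other two blocks with $B(x)\otimes I/d$ and with the diagonal matrix of accumulated values tensored with $I/d$.

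We also need rational factorizations. Given a rational $Y\ge0$, select a maximal non-singular principal submatrix by rank computations. The determinantal formulas for its $LDL^*$ decomposition then give, in NC, a rational factorization $Y=LDL^*$ with $D$ positive diagonal and $L$ of full column rank. A positive rational $a/b=ab/b^2$ is a sum of $O(\log 2ab)$ rational squares, read from the binary expansion of $ab$. So $Y=FF^*$ with $F$ rational. Applied to a Choi matrix, this gives the rational operator $V$ of Section~2. Approximating $\sqrt D$ by rationals instead gives the matrices $G_j$ of Claim~\ref{clm:init}, and the matrices $E_0$ and $E$ of Figure~\ref{fig:strategy}.

\section{Deferred Proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $(I+K')^2=I+E$ and $(I+K)^{-2}=I+F$. Since $\kappa\le\frac1{12}$, we have $\|E-2K'\|\le\kappa^2$, $\|F+2K\|\le4\kappa^2$ and $\|E\|,\|F\|\le3\kappa$. Expand
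\[
\tr(\tilde W^*\tilde W)^p=\tr\big(W^*(I+E)W(I+F)\big)^p
\]
in $E$ and $F$. The constant term is $1$, and the linear terms sum to $p\tr E(WW^*)^p+p\tr F(W^*W)^p$. Every term contains $2p$ factors $W$ or $W^*$, each of Schatten $2p$-norm one. By H\"older's inequality, a term of degree $s$ has absolute value at most $(3\kappa)^s$. The terms of degree at least two therefore contribute at most
\[
\sum_{s\ge2}\binom{2p}{s}(3\kappa)^s\le e^{6p\kappa}-1-6p\kappa\le36p^2\kappa^2 .
\]
Apply $\ln(1+s)\le s$ and divide by $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perron}]
Let $\cS$ be the range of $\bar Z_i$, and let $\Pi$ be its projector. Since $\Theta^*(\bar Z_i)$ is supported on $\cS$, the map $\Theta^*$ preserves the space of matrices supported on $\cS$. The series diverges, so this restriction has spectral radius at least $1$. Its adjoint is $\sigma\mapsto\Pi\Theta(\sigma)\Pi$. A linear map that preserves a proper cone has an eigenvector in the cone for its spectral radius~\cite[Chapter~1]{BP94}. So there is a non-zero $\sigma_0\ge0$, supported on $\cS$, with $\Pi\Theta(\sigma_0)\Pi\ge\sigma_0$. We must remove the projectors.

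Write $\Theta(\sigma)=\tr_2W\sigma W^*$, and let $u_0=\vect(\sqrt{\sigma_0})$ and $\tilde\Pi=\Pi\otimes I$. By Fact~\ref{fact:douglas} there is a contraction $U$ such that the operator $L=(I\otimes U)(W\otimes I)$ on $\CC^n\otimes\CC^n$ satisfies $\tilde\Pi Lu_0=u_0$. Also $[Lv]\le\Theta([v])$ for all $v$.

Since $\Theta^*(\Pi)$ is supported on $\cS$, we have $\tilde\Pi L=\tilde\Pi L\tilde\Pi$. Thus $\tilde\Pi$ is a surjection that intertwines $L$ with the operator $\tilde\Pi L$ on $\cS\otimes\CC^n$. It therefore maps generalized eigenspaces onto generalized eigenspaces. Choose $u$ in the generalized eigenspace of $L$ for the eigenvalue $1$, with $\tilde\Pi u=u_0$. On that space $L$ is invertible, and the powers $L^{-s}$ grow at most polynomially. Hence
\[
\sigma'=\sum_{s\ge0}2^{-s}[L^{-s}u]
\]
converges, and $[L^{-s}u]\le\Theta([L^{-s-1}u])$ gives $\sigma'\le2\Theta(\sigma')$. Finally $\tr\bar Z_i\sigma'\ge\tr\bar Z_i\sigma_0>0$, so $\tr\bar A_i\Theta^s(\sigma')>0$ for some $s\le n$. Take $\sigma=\Theta^s(\sigma')$.
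\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
\textsc{Layered} performs $T=O(r^6\ve^{-3}\log^2N)$ iterations. Its initial state is computed by exact linear algebra and has $\poly(N)$ bits. We choose $h$, $\nu$, $u$ and the $H_j$ dyadic, with $O(\log(N/\ve))$ bits per entry, and store the state exactly. An iteration then adds only $O(\log(N/\ve))$ bits to each entry of the state. Nothing else is passed to the next iteration. So it suffices to implement one iteration.

The quantities $c_j^p$, $\sigma_j$ and $\tau_j$ are rational, and are computed exactly. A parallel search gives $c_j$ to any inverse polynomial relative accuracy. As $0\le M_j\le I$, polynomially many terms of the binomial series give $\sqrt{M_j}$, and hence $\alpha_j$ and $\beta_j$, to any inverse polynomial accuracy.

Both tasks in Step 2(b) have the following form. Given a matrix $Z$ with $\|Z\|\le2$, to inverse polynomial accuracy, find a contraction $U$ with $\re\tr UZ\ge\|Z\|_1-\xi/2$. The contraction $U=Z^*(ZZ^*+\theta^2I)^{-1/2}$ satisfies $\tr UZ\ge\|Z\|_1-\theta\operatorname{rank}Z$, and it is Hermitian if $Z$ is. For inverse polynomial $\theta$, it is approximated by polynomially many terms of the binomial series. Shrinking it slightly before rounding keeps it a contraction.

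In Step 2(a) we solve \eqref{eq:aux} and its dual. We then round $h$ down, $\nu$ up, and each $\sqrt{x_a}$ down to a rational. This preserves the first two conditions, and each rounding costs at most $\xi/4$ in the third. Step 2(c) is then an exact matrix product, and Step 2(d) needs $\lambda$ only to relative accuracy $O(\xi)$.

Program \eqref{eq:aux} is of the kind solved in~\cite{JY11}. Exactly feasible rational solutions can also be obtained from \textsc{Layered} itself, without circularity. When $\ell=1$ and $P_1=1$, program \eqref{eq:aux} is a linear program in one variable, so the argument above is complete in that case. That case, with $r=2$ and $B_1=1$, takes non-zero matrices $A_i\ge0$ and an error $\ve'$. It returns $X\ge0$ and a probability vector $y$ with
\[
\tr X\le1,\qquad\tr A_iX\ge(1-\ve')\bar\lambda\ \ \text{for all }i,\qquad\sum_iy_iA_i\le\bar\lambda I .
\]
Take for $A_i$ the matrices in \eqref{eq:aux}, and $\ve'=\xi/8$. Then $y/\bar\lambda$ and $X/((1-\ve')\bar\lambda)$ are the required pair of solutions. This proves the bounds for \textsc{Layered}.

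\textsc{Strategy} makes $t_k=O(k\log N)$ successive calls to \textsc{Layered}, each with $k+2$ layers and constant error. A call depends on the earlier ones only through $E$. We have $I\le Q\le4(t_k+1)d^{2k}I$. So we can first find $E$ with $2I\le EQE^*\le3I$, and then round its entries to $O(k\log N)$ bits while keeping $I\le EQE^*\le4I$. The inputs of all the calls are therefore bounded in length by one fixed polynomial in $N$.
\end{proof}

\end{document}
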